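\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\PB}{P^{\mathsf B}}
\newcommand{\PGC}{P^{\mathsf{GC}}}
\newcommand{\De}{D_{e^\varepsilon}}

\begin{document}

\title{Optimality of the Privacy Blanket via a Single Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling strengthens the privacy of locally randomized reports. The usual way to quantify the gain is to decompose the local randomizer into a shared part and a left-over part. Su, Cheng and Wang (2025) proved that, among all decompositions in their \emph{general clone} framework, the \emph{privacy blanket} of Balle et al.\ (CRYPTO 2019) gives the best bound. They first show that decomposition bounds are valid, and then compare them with the blanket by a separate construction.

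We show that the separate construction is unnecessary, because optimality is a special case of validity. The blanket bound is the exact privacy loss of an auxiliary shuffled protocol, and every decomposition of the original protocol also decomposes the auxiliary one. Validity, in turn, is the binomial theorem once shuffling is written as a product of measures. The full theorem, including its post-processing functions, follows by applying one short lemma twice.
\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy, each of $n$ users randomizes a record locally, and the analyst receives the reports in random order~\cite{CSUZZ19,EFMRTT19}. A report can then hide among the others, so the collection may be far more private than any single report. The size of this effect determines how much noise the users must add.

The exact privacy loss is hard to compute because users with different records send differently distributed reports. Two established techniques deal with this by keeping only a part that all users share. The \textbf{privacy blanket}~\cite{BBGN19} keeps the pointwise infimum of the output distributions. The \textbf{clone paradigm}~\cite{FMT21,FMT23} keeps a mixture of components from which the target user's report can be built.

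Su, Cheng and Wang~\cite{SCW25a} placed both techniques in one framework, the general clone. Their main theorem says that the blanket is the best member of that framework:
\[
\text{true privacy loss}\ \le\ \text{blanket bound}\ \le\ \text{any general clone bound},
\]
where each inequality is witnessed by a post-processing function.

\subsection{Our contributions}

We give a simpler proof of this theorem. It is self-contained, makes no privacy assumption on the randomizer, and allows infinitely many components.

\paragraph{Optimality from validity.}
Consider the protocol in which each user other than the target sends a blanket sample with the appropriate probability, and a blank symbol otherwise. Its privacy loss is exactly the blanket bound. A decomposition asks only one thing of these users: that their distributions dominate its shared part. This remains true in the auxiliary protocol, since the shared part lies below the blanket. Hence every decomposition bound applies to the auxiliary protocol, and so is at least the blanket bound.

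\paragraph{Validity from the binomial theorem.}
The law of the shuffled reports is a commutative, distributive product of the users' distributions. Expanding this product proves validity in one display, without latent variables or conditional distributions.

Table~\ref{tab:compare} lists the steps that these two observations remove.

\begin{table}[ht]
\centering\small
\caption{The two proofs compared. Theorem numbers refer to~\cite{SCW25a}.}\label{tab:compare}
\begin{tabular}{p{0.22\linewidth}p{0.43\linewidth}p{0.25\linewidth}}
\toprule
Step & Proof in \cite{SCW25a} & Proof here\\
\midrule
Decompositions give valid bounds (Thm.~4) & A post-processing function, verified by conditioning on a latent histogram and a latent set of users & The same function, verified by expanding a product\\[1ex]
The blanket is a decomposition (Thm.~5) & A second function, shown to be a bijection & Holds by definition\\[1ex]
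The blanket is optimal (Thm.~6) & A further splitting of every left-over distribution, a third function, and a computation of its output law & The first step, reused\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Theorem~\ref{thm:main} and Corollary~\ref{cor:simplified} below are results of~\cite{SCW25a}, and the validity of the blanket bound is due to~\cite{BBGN19}. The device of assigning the left-over samples to a random set of users comes from Feldman, McMillan and Talwar~\cite{FMT21}. Our Lemma~\ref{lem:reduction} is, in substance, \cite[Theorem~4]{SCW25a} with its local privacy hypothesis deleted. That hypothesis is not used in the original proof, but it must go for our purpose, since the auxiliary protocol violates it. What we add is the use of the lemma to prove optimality, together with its algebraic verification.

Comparing pairs of distributions by post-processing goes back to Blackwell~\cite{Bla53}. On a finite alphabet, our product is the familiar multiplication of generating polynomials of histograms. Section~\ref{sec:eval} evaluates the optimal bound. The argument there is the symmetrization of~\cite{BBGN19} written without densities, and we claim no novelty for it.

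\paragraph{Subsequent work.}
Su, Cheng and Wang proved an analogous optimality result for re-identification attacks, again by a further decomposition~\cite{SCW25b}. The blanket padded with a blank symbol already occurs in~\cite{SCW25a}, and is called the generalized blanket distribution in~\cite{SCW25c}. Takagi and Liew~\cite{TL26} rederive the blanket bound from a mechanism that reveals the left-over messages, and note that a clone pair is a shuffle of categorical variables. For the comparison between clone and blanket they cite~\cite{SCW25a}. We know of no other proof of that comparison.

\subsection{Roadmap}

Sections~\ref{sec:prelim} and~\ref{sec:review} give the definitions. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:eval} derives the formula for the optimal bound. Sections~\ref{sec:discussion} and~\ref{sec:limitation} discuss the reach of the argument.

\section{Preliminaries}\label{sec:prelim}

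All measures are finite. We write $|\mu|$ for the total mass of $\mu$, and $\mu\le\nu$ if $\nu-\mu$ is a nonnegative measure. A randomized function $Q$ acts on measures by $Q\mu=\int Q(j)\,\mu(\mathrm dj)$. This action is linear and preserves total mass. The spaces may be arbitrary measurable spaces (see Appendix~\ref{app:general}), but no idea is lost by taking them to be finite.

\begin{definition}[Hockey-Stick Divergence]
For distributions $P_0,P_1$ and $\varepsilon\ge0$,
\[
\De(P_0\|P_1)=\sup_S\big(P_0(S)-e^\varepsilon P_1(S)\big).
\]
Equivalently, it is the mass of the positive part of $P_0-e^\varepsilon P_1$.
\end{definition}

We write $(P_0,P_1)\to(P_0',P_1')$ if one randomized function $f$ satisfies $f(P_b)=P_b'$ for both $b\in\{0,1\}$.

\begin{property}[Data Processing]\label{prop:dpi}
If $(P_0,P_1)\to(P_0',P_1')$, then $\De(P_0'\|P_1')\le\De(P_0\|P_1)$.
\end{property}

Indeed, $P_0'(S)-e^\varepsilon P_1'(S)$ is the integral of the $[0,1]$-valued function $\Pr[f(\cdot)\in S]$ against $P_0-e^\varepsilon P_1$.

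A uniformly permuted tuple and its multiset of entries are post-processings of each other. We therefore regard the output of the shuffler as a multiset.

\begin{definition}[Shuffling as a Product]
For measures $\mu_1,\dots,\mu_n$ on a common space, $\mu_1\mu_2\cdots\mu_n$ is the image of $\mu_1\otimes\cdots\otimes\mu_n$ under the map sending a tuple to its multiset. Powers denote repeated factors.
\end{definition}

This product is linear in each factor, because $\otimes$ is. It does not depend on the order of the factors, because a multiset has no order. It can thus be expanded like a product of numbers.

Fix a local randomizer $\R:\X\to\Y$ and neighboring datasets $X^b=(x_1^b,x_2,\dots,x_n)$ for $b\in\{0,1\}$. With $R_b=\R(x_1^b)$, the shuffled output on $X^b$ has law
\[
M_b=R_b\,\R(x_2)\cdots\R(x_n).
\]
The goal of an amplification bound is to control $\De(M_0\|M_1)$.

Finally, a measure $\mu$ with $|\mu|\le1$ is padded to a distribution by placing the missing mass on a new symbol $\bot$, the \emph{blank}:
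\[
\bar\mu=\mu+(1-|\mu|)\,\one_\bot .
\]

\section{Review of the Two Frameworks}\label{sec:review}

\subsection{Privacy blanket}

Let $m$ be the largest measure lying below every $\R(x)$. For discrete $\Y$, this is
\[
m(y)=\inf_{x\in\X}\R(x)(y).
\]
In the notation of~\cite{BBGN19}, $m=\gamma\omega$, where $\gamma=|m|$ and $\omega$ is the blanket distribution.

\begin{definition}[Blanket Pair \cite{BBGN19,SCW25a}]
$\PB_b=R_b\,\bar m^{\,n-1}$ for $b\in\{0,1\}$.
\end{definition}

Deleting the blanks leaves one sample from $R_b$ and $\mathrm{Bin}(n-1,\gamma)$ samples from $\omega$, which is how~\cite{SCW25a} describes the pair. The deletion is reversible, since $n$ is known.

\subsection{General clone}

\begin{definition}[Decomposition and General Clone Pair \cite{SCW25a}]\label{def:gc}
A \emph{decomposition} consists of distributions $A_0,A_1$ and a measure $c$ on a label space $\J$, together with a randomized function $Q:\J\to\Y$, such that
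\begin{equation}\label{eq:decomp}
QA_0=R_0,\qquad QA_1=R_1,\qquad Qc\le\R(x)\quad\text{for all }x\in\X .
\end{equation}
In particular $|c|\le 1$. Its \emph{general clone pair} is $\PGC_b=A_b\,\bar c^{\,n-1}$ for $b\in\{0,1\}$.
\end{definition}

To recover the notation of~\cite{SCW25a}, take $\J=\{1,\dots,k\}$, $A_0=(a_j)$, $A_1=(b_j)$, $c=(c_j)$ and $Q(j)=Q_1^j$. The blank is their index $k+1$, and a multiset of labels is their histogram. The inequality in~\eqref{eq:decomp} says that $\R(x)$ equals $\sum_jc_jQ_1^j$ plus a multiple of a left-over distribution. As in the proof of their Theorem~6, this is required whatever records the other users hold.

\section{One Reduction and the Optimal Bound}\label{sec:main}

\subsection{Decompositions give valid bounds}

\begin{lemma}[Reduction]\label{lem:reduction}
Let $Q:\J\to\V$ be a randomized function and $c$ a measure on $\J$ with $|c|\le1$. Let $\rho_2,\dots,\rho_n$ be distributions on $\V$ with $\rho_i\ge Qc$. Then there is a randomized function $f$ such that, for every distribution $A$ on $\J$,
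\[
f\big(A\,\bar c^{\,n-1}\big)=(QA)\,\rho_2\cdots\rho_n .
\]
\end{lemma}

\begin{proof}
Put $\beta=1-|c|$. The measure $\rho_i-Qc$ is nonnegative and has mass $\beta$, so $\rho_i=Qc+\beta L_i$ for some distribution $L_i$.

On a multiset with $r\le n-1$ blanks, let $f$ choose a uniform $r$-subset $I\subseteq\{2,\dots,n\}$, replace the blanks by one sample from each $L_i$ with $i\in I$, and apply $Q$ to every other element, all independently. (The case $r=n$ has probability zero; there $f$ is arbitrary.) Neither $A$ nor $c$ produces a blank, so $A\,c^{\,n-1-r}\one_\bot^r$ is carried by multisets with exactly $r$ blanks. Hence
\begin{align*}
f\big(A\,(c+\beta\one_\bot)^{n-1}\big)
&=\sum_{r=0}^{n-1}\beta^r\binom{n-1}{r}\,f\big(A\,c^{\,n-1-r}\,\one_\bot^r\big)\\
&=\sum_{r=0}^{n-1}\beta^r\sum_{|I|=r}(QA)\,(Qc)^{n-1-r}\prod_{i\in I}L_i
\;=\;(QA)\prod_{i=2}^n(Qc+\beta L_i).
\end{align*}
The outer equalities expand a product. The middle one is the definition of $f$, which picks each $I$ with probability $1/\binom{n-1}{r}$.
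\end{proof}

\subsection{Optimality is a case of validity}

\begin{theorem}[Optimality of the Blanket {\cite[Theorems~4--6]{SCW25a}}]\label{thm:main}
For every local randomizer, every pair of neighboring datasets and every decomposition,
\[
(\PGC_0,\PGC_1)\ \to\ (\PB_0,\PB_1)\ \to\ (M_0,M_1).
\]
Consequently, for all $\varepsilon\ge0$,
\[
\De(M_0\|M_1)\ \le\ \De(\PB_0\|\PB_1)\ \le\ \De(\PGC_0\|\PGC_1).
\]
Moreover, the blanket pair is itself the general clone pair of a decomposition.
\end{theorem}

\begin{proof}
The measure $Qc$ lies below every $\R(x)$, so $Qc\le m\le\bar m$. Lemma~\ref{lem:reduction}, with $\V=\Y\cup\{\bot\}$ and $\rho_i=\bar m$, maps $\PGC_b$ to $R_b\,\bar m^{\,n-1}=\PB_b$.

The choice $\J=\Y$, $Q=\mathrm{id}$, $A_b=R_b$, $c=m$ satisfies~\eqref{eq:decomp}, and its pair is $(\PB_0,\PB_1)$. For this choice, Lemma~\ref{lem:reduction} with $\rho_i=\R(x_i)$ maps $\PB_b$ to $M_b$. Property~\ref{prop:dpi} gives the inequalities.
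\end{proof}

This completes the proof of the main theorem. The decomposition with $Q=\mathrm{id}$ is the \emph{primary optimal decomposition} of~\cite{SCW25a}.

\begin{remark}
In the first application of the lemma, $\beta L_i=(m-Qc)+(1-\gamma)\one_\bot$. Normalizing the first summand gives the distribution $Q^{\mathrm{com}}$ of~\cite{SCW25a}, and $f$ becomes their function $f_3$. Thus $f_3$ is an instance of the function that proves validity, which is why it needs no separate construction or verification.
\end{remark}

\subsection{Merging components}

The same lemma yields the \emph{simplified optimal decomposition}. Let $\Y$ be discrete with $m(y)>0$ for all $y$. Label each output by its ratios
\[
t(y)=\big(R_0(y)/m(y),\ R_1(y)/m(y)\big),
\]
and set $\J=t(\Y)$, $A_b=tR_b$, $c=tm$ and $Q(j)=\omega(\,\cdot\mid t=j)$.

\begin{corollary}[{\cite[Theorem~7]{SCW25a}}]\label{cor:simplified}
This is a decomposition. Its pair and the blanket pair are post-processings of each other.
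\end{corollary}

\begin{proof}
On each level set of $t$, the measures $R_0$, $R_1$ and $m$ are multiples of $\omega$. Hence $QA_b=R_b$ and $Qc=m$, so~\eqref{eq:decomp} holds and Theorem~\ref{thm:main} gives one direction. For the other, apply Lemma~\ref{lem:reduction} to the function $t$, the measure $m$ and $\rho_i=\bar c\ge tm$. It maps $R_b\,\bar m^{\,n-1}$ to $A_b\,\bar c^{\,n-1}$.
\end{proof}

\section{Evaluating the Optimal Bound}\label{sec:eval}

The numerical method of~\cite{SCW25a} rests on the following identity, which extends a lemma of~\cite{BBGN19}. We write $[u]_+=\max\{u,0\}$.

\begin{theorem}[{\cite[Theorem~12]{SCW25a}}]\label{thm:formula}
Let $A_0,A_1$ be distributions that are absolutely continuous with respect to a distribution $A_2$, and let $P_b=A_b\,A_2^{\,n-1}$. Let $g$ be the density of $A_0-e^\varepsilon A_1$ with respect to $A_2$. Put $G_i=g(W_i)$, where $W_1,\dots,W_n$ are i.i.d.\ from $A_2$. Then
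\[
\De(P_0\|P_1)=\frac1n\,\E\Big[\sum_{i=1}^nG_i\Big]_+ .
\]
\end{theorem}

\begin{proof}
Let $W$ be the multiset $\{W_1,\dots,W_n\}$. For every measurable set $S$ of multisets,
\[
P_0(S)-e^\varepsilon P_1(S)=\E\big[G_1\,\one\{W\in S\}\big]=\frac1n\,\E\Big[\Big(\sum_{i=1}^nG_i\Big)\one\{W\in S\}\Big].
\]
The first equality is the definition of $g$. The second holds because exchanging $W_1$ and $W_i$ changes neither the joint law nor $W$. Since $\sum_iG_i$ is a function of $W$, the right side is maximized by $S=\{\sum_iG_i>0\}$.
\end{proof}

Suppose that $R_0,R_1$ are absolutely continuous with respect to $m$. This holds for every $\varepsilon_0$-locally private randomizer: there $e^{-\varepsilon_0}R_b$ lies below every $\R(x)$, and hence below $m$. Take $A_b=R_b$ and $A_2=\bar m$. Then $G_i=0$ with probability $1-\gamma$, and otherwise
\[
G_i=\frac{R_0(W_i)-e^\varepsilon R_1(W_i)}{\gamma\,\omega(W_i)},\qquad W_i\sim\omega .
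\]
This is the generalized privacy amplification random variable of~\cite{SCW25a}. Theorems~\ref{thm:main} and~\ref{thm:formula} now give their Theorem~13 together with its optimality:
\[
\De(M_0\|M_1)\ \le\ \De(\PB_0\|\PB_1)=\frac1n\,\E\Big[\sum_{i=1}^nG_i\Big]_+\ \le\ \De(\PGC_0\|\PGC_1).
\]

\section{Discussion: Beyond Decompositions}\label{sec:discussion}

The proof also identifies the blanket bound as an exact worst case.

\begin{corollary}\label{cor:worst}
With $\rho_2,\dots,\rho_n$ ranging over distributions on $\Y\cup\{\bot\}$,
\[
\De(\PB_0\|\PB_1)=\max_{\rho_2,\dots,\rho_n\ge m}\ \De\big(R_0\,\rho_2\cdots\rho_n\ \big\|\ R_1\,\rho_2\cdots\rho_n\big).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:reduction} with $c=m$ and $Q$ the inclusion of $\Y$ in $\Y\cup\{\bot\}$. By Property~\ref{prop:dpi}, no term on the right exceeds the left side. Equality holds at $\rho_i=\bar m$.
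\end{proof}

So let $\mu$ lie below every $\R(x)$. Any bound that is valid whenever the other users' distributions on $\Y\cup\{\bot\}$ dominate $\mu$ is at least the blanket bound, whether or not it comes from a decomposition. An improvement must use some property of $\R(x_i)$ that $\bar m$ lacks. One candidate is the upper bound $\R(x_i)\le e^{\varepsilon_0}R_b$, which $\bar m$ violates at $\bot$ when $\gamma<1$.

\section{Limitation}\label{sec:limitation}

Theorem~\ref{thm:main} needs no absolute continuity, but the formula in Section~\ref{sec:eval} does. The hypothesis is explicit in Theorem~12 of~\cite{SCW25a} and implicit in their Theorem~13, and it cannot be dropped. Suppose that $\R$ reveals its input with probability $1/2$ and otherwise outputs a fixed symbol outside $\X$. For $x_1^0\ne x_1^1$ we then have $G_i\le0$ almost surely, whereas $\De(\PB_0\|\PB_1)=1/2$.

The maximizer $\bar m$ in Corollary~\ref{cor:worst} is in general not an output distribution of $\R$, so the corollary does not identify the worst dataset for $\R$. We also have not revisited the FFT algorithm or the composition results of~\cite{SCW25a}.

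\section{Conclusion}

The blanket pair is the output of a shuffled protocol to which every decomposition applies. One reduction, proved by expanding a product, therefore shows both that the blanket bound is valid and that no decomposition improves on it.

\appendix
\section{General Message Spaces}\label{app:general}

A set of multisets is called measurable if the corresponding symmetric set of tuples is measurable. With this convention, the proofs of Lemma~\ref{lem:reduction} and of Theorems~\ref{thm:main} and~\ref{thm:formula} apply as written to arbitrary measurable spaces.

The measure $m$ always exists. Put $m(S)=\inf\sum_\ell\R(z_\ell)(S_\ell)$, where the infimum is over finite measurable partitions $(S_\ell)$ of $S$ and points $z_\ell\in\X$. Then $m\le\R(x)$ for every $x$. Joining and restricting partitions shows that $m$ is finitely additive, and domination by a finite measure makes it countably additive. If $\mu\le\R(x)$ for all $x$, then $\mu(S)=\sum_\ell\mu(S_\ell)\le\sum_\ell\R(z_\ell)(S_\ell)$, so $\mu\le m$.

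One may instead fix densities and read both the infimum defining $m$ and condition~\eqref{eq:decomp} pointwise, as~\cite{SCW25a} does. Then $Qc\le m\le\R(x)$ still holds, and the proof of Theorem~\ref{thm:main} uses nothing else about $m$.

\end{document}
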